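# Recommendation and Temptation When Outside Options Change

Claude

*Autonomous unpublished manuscript*

## Abstract

Anwar, Dhillon and Schoenebeck showed that a locally greedy recommender maximizes the enrichment consumed by a user who is subject to temptation. Their proof needs the user's outside options to be independent and identically distributed across rounds. We let an arbitrary observed Markov chain drive the outside options instead. We first characterize exactly when greedy recommendation remains optimal, which recovers their theorem as a special case. We then give a recommender that attains a $1-\varepsilon$ fraction of the optimal enrichment for every such chain. For fixed $\varepsilon$ it runs in polynomial time whenever the enrichment of an outside option is independent of its choice score, as their estimation framework assumes. Earlier algorithms that apply to this setting guarantee only a constant fraction. Finally, unless P = PSPACE, the scheme cannot be made fully polynomial, and no polynomial-time scheme exists when that dependence is unrestricted.

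## 1 Introduction

What a content platform competes with changes from day to day. A documentary may win a user's attention on a quiet Sunday and have no chance on a Friday night. Since an item is usually consumed once, the platform has to decide when to recommend it.

Anwar, Dhillon and Schoenebeck [2] model a user who chooses between recommendations and an outside option by weighing *enrichment* against *temptation*. Their main theorem says that consumed enrichment is maximized by the *locally greedy* strategy, which optimizes each round separately. The proof rests on two premises:

1. The outside option has the same distribution in every round.
2. The outside options of different rounds are independent.

We remove both.

### 1.1 Greedy Recommendation

Without the first premise, two rounds suffice for greedy recommendation to fail. Let the outside option have enrichment $0$, with choice score $0$ in the first round and $2$ in the second. Let two items have (enrichment, choice score) equal to $(1+\eta,3)$ and $(1,1)$, for small $\eta>0$. The greedy strategy spends the tempting item at once and earns $1+\eta$. Saving it for the second round earns $2+\eta$.

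The closest positive result comes from queueing. The $c\mu$ rule is optimal for geometric service times under arbitrary arrivals [3, 6], and an item awaiting acceptance behaves like a job with a geometric service time.

**The first contribution is a necessary and sufficient condition on the outside options for greedy recommendation to be optimal for every catalog (Theorem 1).** Sufficiency is a translation of the $c\mu$ argument and contains the theorem of [2]. Necessity shows that any broader guarantee requires a different recommender.

### 1.2 Optimizing Enrichment over Time

With changing outside options, the problem is a form of online matching with stochastic rewards [15] in which the distributions are known. For Markovian arrivals, Jiang's policy [12] yields half of the optimum. For independent arrivals, Braun et al. [4] slightly exceed one half, and Braverman et al. [5] obtain $0.678$ in the related model where matches always succeed. Approximation schemes are known for other problems. Anari et al. [1] treat laminar selection with independent arrivals. Cetin, Chen and Goldberg [7] allow general correlations and solve fractional packing programs up to an additive error, followed by rounding.

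The model of [2] has structure that general matching lacks. An item with a higher choice score beats every outside option that a lower one beats, so it can stand in for the lower one, much as an upgrade does in capacity management [19].

**The second and main contribution is a polynomial-time approximation scheme for consumed enrichment under Markovian outside options (Theorem 2).** Each item has a single copy, and the horizon, the chain and the range of enrichments are unrestricted. The guarantee holds for every instance. The running time depends on a parameter $J$, which equals $1$ under the independence assumption in [2, Section 4.2]. To our knowledge, no approximation scheme was known even for independent rounds.

### 1.3 Computational Limits

Papadimitriou et al. [17], building on Condon et al. [9], proved that the optimal online policy for general Bayesian matching is PSPACE-hard to approximate. Their instances do not have the ordered structure described above.

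**The third contribution carries this hardness into the temptation model (Theorem 3).** Under standard conjectures, the loss of $\varepsilon$ cannot be avoided in polynomial time, and the exponential dependence on $J$ is optimal.

## 2 Behavioral Model

We follow [2] and fix one user. The catalog has $n$ items. Item $i$ has enrichment $u_i$, temptation $v_i$ and **choice score** $c_i=\lambda u_i+(1-\lambda)v_i$, where $\lambda\in[0,1)$. Every pair $(u_i,c_i)$ can arise, so we describe items by these pairs. There are also $K$ outside options, each with an enrichment $u(o)$ and a choice score $c(o)$.

We add a **context** $z_t$, such as the day of the week or the user's location. The contexts $z_1,\dots,z_T$ form an exogenous Markov chain on disjoint finite sets $Z_1,\dots,Z_T$, and every listed context has positive probability. Given all the contexts, the outside options $o_1,\dots,o_T$ are independent, and the distribution of $o_t$ is determined by $z_t$. Round $t$ has two stages:

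1. **Recommendation stage:** The platform observes $z_t$ and recommends a set of available items, possibly empty.
2. **Consumption stage:** The user consumes the option with the highest choice score among these items and $o_t$. Ties follow a fixed order that favors items. A consumed item becomes unavailable.

The platform knows all parameters. It sees whether an item was accepted, but does not see $o_t$. As in [2], only the top item of a set matters, so a strategy recommends one item or nothing ($\emptyset$). The setting of [2] is the **stationary** case, with one context per round and the same distribution throughout.

For a context $z$, define
$$F_z(c)=\mathbb P_z[c(o)\le c],\qquad H_z(c)=\mathbb E_z\big[u(o)\mathbf 1\{c(o)\le c\}\big],$$
$$m_z=\mathbb E_z[u(o)],\qquad R_z(c)=m_z-H_z(c).$$
Item $i$ is accepted with probability $F_z(c_i)$. The expected enrichment of a round is $e_z(\emptyset)=m_z$ if nothing is recommended, and otherwise
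$$e_z(i)=u_iF_z(c_i)+R_z(c_i)=m_z+u_iF_z(c_i)-H_z(c_i).\tag{1}$$
In computational statements, all data are rational and listed explicitly, with total length $L\ge T$.

## 3 Recommender Design

Let $V(\pi)$ be the expected total enrichment consumed under a strategy $\pi$, on and off the platform. Our objective is that of [2]:
$$\mathrm{OPT}=\max_\pi V(\pi).$$
A strategy is **locally greedy** if it always maximizes $e_{z_t}$ over $\emptyset$ and the available items.

**Theorem 1.** *Fix the context chain and the outside-option distributions. The following are equivalent.*

1. *For every catalog, every locally greedy strategy is optimal.*
2. *For every catalog, some locally greedy strategy is optimal.*
3. *Whenever $z'$ follows $z$ with positive probability, $m_{z'}\ge m_z$, and*
$$F_{z'}(c)=F_z(c),\quad R_{z'}(c)=R_z(c)\qquad\text{for all } c \text{ with } F_z(c)>0.$$

*Proof sketch.* Under condition 3, an item's acceptance probability and one-round value stay fixed from the first round in which it can be accepted. Greedy play then maximizes, for every threshold, the number of rounds whose value reaches it. If the condition fails, we build a catalog in which greedy play spends an item that should be saved. Appendix A has the full proof.

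The stationary case satisfies condition 3, but the condition leaves little room for change. Only the probability mass at the lowest choice score may move, and it may only move downward.

To handle all other chains we need three parameters.

- The **baseline** $b$ is the least value of $\mathbb E_z[u(o)\mid c(o)=c]$ over contexts $z$ and scores $c$ of positive probability.
- The **spread** $\rho$ is the ratio of the largest to the smallest positive value of $u_i-b$. It is $1$ if no value is positive.
- A score $c$ is an **inversion** if $\mathbb E_z[u(o)\mid c(o)=c]>\mathbb E_z[u(o)\mid c(o)<c]$ in some context where both events have positive probability. Let $J$ be one plus the number of inversions.

Always $J\le K$. We have $J=1$ if $u(o)$ and $c(o)$ are independent in each context. More generally, $J=1$ if outside options with higher scores are on average no more enriching.

**Theorem 2.** *Given any instance and $\varepsilon\in(0,1)$, a deterministic algorithm computes a randomized strategy $\pi$ and a number $\widetilde V$ such that*
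$$V(\pi)-bT\ \ge\ \widetilde V-bT\ \ge\ (1-\varepsilon)(\mathrm{OPT}-bT).$$
*Computing and running $\pi$ takes time*
$$\exp\Big(O\big(J\,(\varepsilon^{-5}+\varepsilon^{-2}\log\min\{n,\rho\})\log^2(2/\varepsilon)\big)\Big)\cdot L^{O(1)}.$$
*In particular, the time is polynomial for fixed $J$ and $\varepsilon$.*

*Proof sketch.* We replace blocks of similar items by a few reusable tokens that expire at random. We then stop using tokens whose total worth is small next to what the user has already consumed. Few states remain, and backward induction solves the reduced problem. Section 4 gives the algorithm and Appendix B the full proof.

**Remark.** If outside enrichments are nonnegative, then $b\ge0$ and $V(\pi)\ge(1-\varepsilon)\mathrm{OPT}$. If they are independent of choice scores and have the same mean in all contexts, then $bT$ is the value of never recommending. The theorem then secures a $1-\varepsilon$ fraction of the enrichment that the platform can *add*.

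For an additive guarantee, the degree of the polynomial does not depend on $\varepsilon$.

**Corollary.** *If all enrichments lie in $[0,1]$, a strategy with $V(\pi)\ge\mathrm{OPT}-\varepsilon T$ can be computed in time $\exp(O(J\varepsilon^{-5}\log^2(2/\varepsilon)))\,L^{O(1)}$.*

## 4 Planning Framework

Our construction uses several familiar ideas. Grouping sorted items and shifting the groups comes from bin packing [11, 13]. Anari et al. [1] treat small supplies exactly and large ones by concentration. Random expiry resembles approximate counting [16], and our count of states is in the spirit of Chekuri and Khanna [8]. The additional ingredient is a cutoff that moves with the user's realized consumption, which lets the analysis ignore how the contexts are correlated.

### 4.1 Compressing the Catalog

Set $r=\lceil5/\varepsilon\rceil$. Subtract $b$ from all enrichments, keeping choice scores fixed. Discard items with $u_i\le0$, and round the other item enrichments down to powers of $1+1/r$. Call the resulting catalog $\bar{\mathcal C}$.

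The inversions cut the real line into $J$ intervals, which we call **bands**. Each inversion belongs to the band on its right. A **class** consists of the items with a given rounded enrichment whose scores lie in a given band. Define
$$s_1=r,\qquad s_{k+1}=s_k+\lfloor s_k/r\rfloor .$$
Sort each class by nonincreasing score. Its first $r^4$ items, or all of them if there are fewer, form the **head**. The rest form consecutive **blocks** $B_1,B_2,\dots$ of sizes $r^2s_1,r^2s_2,\dots$. The last block may be incomplete.

A **token** $(u,c,s)$ is recommended and accepted like an item $(u,c)$. After each acceptance it **expires** with probability $1/s$, independently and visibly to the platform. Otherwise it stays available. Its **mass** is $su$. An ordinary item is a token with $s=1$.

The compressed catalog $\hat{\mathcal C}$ consists of **pools** of identical tokens:

1. Each head item is a pool by itself.
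2. Each complete block $B_k$ of a class with enrichment $u$ gives a pool $\hat B_k$ of $r^2$ tokens $(u,\min_{i\in B_k}c_i,s_k)$.

### 4.2 A Moving Cutoff

Let $M_p$ be the mass of one token of pool $p$. The **level** of the pool and of its tokens is $\lfloor\log_2M_p\rfloor$. Let $P$ be the largest number of pools on one level, and put $W=4r^3P$.

A **state** consists of a cutoff $\ell$ and the number $x_p$ of expired tokens in each pool of level at least $\ell$. Initially $\ell$ is the lowest level and all counts are zero. After an expiry we increase the relevant count. Then, as long as
$$\sum_{p:\ \mathrm{level}(p)\ge\ell}x_pM_p\ \ge\ W2^{\ell},\tag{2}$$
we raise $\ell$ by one and forget the counts below it. A strategy for $\hat{\mathcal C}$ is **windowed** if it never recommends a token below the cutoff.

> **Algorithm 1: Planned Recommendation**
>
> **Input:** An instance and $\varepsilon$.
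> **Output:** A recommendation in each round.
>
> 1. Build $\hat{\mathcal C}$. If it is empty, never recommend.
> 2. Compute the best windowed strategy $\hat\pi$ by backward induction over pairs (context, state).
> 3. Run $\hat\pi$ on the observed contexts, simulating expiries with private coins. In context $z$, treat a request for a token of score $c$ with $F_z(c)=0$ as $\emptyset$. Handle other requests as follows.
>    - For a head item, recommend it and report the outcome to $\hat\pi$.
>    - For a token of $\hat B_k$, take any available $i\in B_k$ and recommend it with probability $F_z(c)/F_z(c_i)$. Report an acceptance exactly when the user consumes $i$.
>    - If $B_k$ is used up, recommend nothing and report an acceptance with probability $F_z(c)$.

## 5 Limits of Planning

The hard instances below have one context per round, so their rounds are independent. All their enrichments lie in $[0,1]$, and $b=0$.

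**Theorem 3.**

1. *Unless P = PSPACE, no algorithm approximates $\mathrm{OPT}$ within a factor $1-\varepsilon$ in time polynomial in $L$ and $1/\varepsilon$. This holds even when $J=1$ and $\rho\le2$.*
2. *For some constant $\varepsilon_0>0$, estimating $\mathrm{OPT}$ within $\varepsilon_0T$ is PSPACE-hard when $J$ is unrestricted. This holds even when $\rho=1$.*
3. *Under the Gap Exponential Time Hypothesis (Gap-ETH), for some constant $\varepsilon_1>0$, no algorithm estimates $\mathrm{OPT}$ within $\varepsilon_1T$ in time $2^{o(J)}L^{O(1)}$. This also holds when $\rho=1$.*

*Proof sketch.* We embed the satisfiability construction of [17] in two ways. The first makes all items almost equally valuable and encodes the formula in their small differences. The second uses inversions to single out particular items in each round. Appendix C has the full proof.

**Remark.** Here $0\le\mathrm{OPT}\le T$, so parts 2 and 3 also exclude multiplicative guarantees. For $\rho=1$ and fixed $\varepsilon$, Theorem 2 takes time $2^{O(J)}L^{O(1)}$, which matches part 3. As in [17], simulating a good strategy estimates the optimum. The bounds therefore apply to computing strategies too, under the randomized versions of the conjectures.

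## 6 Recommendation Design Philosophy

When outside options are stationary, one score per item tells the platform what to do. When they change, an item that is both enriching and tempting becomes a scarce resource, because it may be the only good item able to compete on a difficult day. The platform should sometimes hold it back while a less tempting item would do.

Algorithm 1 also gives a reason to withhold recommendations at random. A more tempting substitute displaces more outside options, some of which may be valuable. Showing it less often restores the intended acceptance rate. Within a band, the outside enrichment displaced is then no larger than planned.

## 7 Conclusion and Future Work

We determined when the greedy theorem of [2] survives changing outside options, and gave a near-optimal recommender for all remaining cases. The results are theoretical. The dependence on $\varepsilon$ is large, and we report no experiments.

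We assumed that contexts are observed and unaffected by consumption. With hidden contexts, substituting one item for another changes what the platform learns, and our argument does not apply. We also leave open a multiplicative guarantee on the added enrichment when $m_z$ varies with the context.

## A Proof of Theorem 1

Statement 1 clearly implies statement 2.

**3 implies 1.** Condition on the whole sequence of contexts. Call item $i$ *live* from the first round with $F_{z_t}(c_i)>0$. By condition 3, its acceptance probability and its value $e_{z_t}(i)$ are constant from then on.

For each $t$, introduce an idle action that is live from round $t$, has value $m_{z_t}$, and is never used up. Recommending nothing, or an item that is not live, in round $t$ amounts to taking idle action $t$. Since $m_{z_t}$ is nondecreasing, this is a best idle action in that round. A locally greedy strategy therefore always takes a live, available action of maximum value.

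Draw in advance the number of live recommendations that each item needs in order to be accepted. These lifetimes are independent geometric variables. Idle actions have infinite lifetimes. Fix a threshold $\theta$, and call an action *good* if its value is at least $\theta$. Let $S_t$ be the total lifetime of the good actions that have become live by round $t$. Let $N_t$ count the good actions taken in the first $t$ rounds. Every strategy satisfies
$$N_t\le\min\{N_{t-1}+1,\ S_t\}.$$
A greedy strategy satisfies this with equality, because a live good action is available whenever $N_{t-1}<S_t$.

By induction, a greedy strategy maximizes $N_T$ for every $\theta$ at once. It therefore maximizes the sum of the values of the $T$ actions taken. The expectation of this sum is $V$.

If an item must be recommended in every round of a stationary instance with $n\ge T$, omit the idle actions and let all items be live from the start. The same argument then proves that form of the theorem of [2].

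**2 implies 3.** Let $z'$ follow $z\in Z_t$ with positive probability. We claim that there are no item $A$ and action $B$ (an item or $\emptyset$) with
$$F_z(c_A)>0,\qquad e_z(A)=e_z(B)\ge m_z,\qquad e_{z'}(A)>\max\{e_{z'}(B),m_{z'}\}.\tag{3}$$
Suppose there are. Put $p=F_z(c_A)$ and
$$\kappa=\mathbb P[z'\mid z]\,\big(e_{z'}(A)-\max\{e_{z'}(B),m_{z'}\}\big)>0.$$
Call an item *irresistible* if its score exceeds those of all outside options. Build a catalog from:

- one item $A^+$, obtained from $A$ by adding $\kappa/2$ to its enrichment and keeping its score;
- $T$ copies of $B$, or none if $B=\emptyset$;
- $t-1$ irresistible items whose enrichment exceeds all other enrichments in the instance.

Every greedy strategy uses up the last group in the first $t-1$ rounds. If $z_t=z$, it then recommends $A^+$.

Given $z_t=z$, let $V_1$ and $V_0$ be the optimal values of the later rounds with and without $A^+$. Copies of $B$ never run out, so $V_0$ is the expected sum of $\max\{e_{z_s}(B),m_{z_s}\}$ over $s>t$. Recommending $A^+$ only in context $z'$ shows that $V_1\ge V_0+\kappa$.

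From round $t$ on, greedy play earns at most $e_z(B)+p\kappa/2+pV_0+(1-p)V_1$. Taking $B$ and continuing optimally earns $e_z(B)+V_1$, which is larger by at least $p\kappa/2$. This contradicts statement 2 and proves the claim.

Apply the claim to $B=\emptyset$ and an irresistible $A$ of enrichment $m_z$. This gives $m_{z'}\ge m_z$.

Next fix $c$ with $F_z(c)>0$ and any $x>m_{z'}$. Let $I$ be the item of score $c$ with $e_z(I)=x$. Let $I'$ be an irresistible item of enrichment $x$, whose value is $x$ in every context. The failure of (3) for $(I,I')$ gives $e_{z'}(I)\le x$. Its failure for $(I',I)$ gives $e_{z'}(I)\ge x$. Hence
$$uF_{z'}(c)+R_{z'}(c)=uF_z(c)+R_z(c)$$
for all large $u$. Comparing coefficients gives condition 3. ∎

## B Proof of Theorem 2

Subtracting $b$ from all enrichments lowers the value of every strategy by $bT$, so assume $b=0$. Then $H_z$, $R_z$ and $m_z$ are nonnegative. Let $U(\pi)$ be the expected enrichment from accepted items or tokens. By (1),
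$$e_z(i)-m_z\le u_iF_z(c_i),\qquad U(\pi)\le V(\pi).\tag{4}$$
If $c\le c'$ lie in one band and $F_z(c)>0$, then
$$\frac{H_z(c')}{F_z(c')}\le\frac{H_z(c)}{F_z(c)}.\tag{5}$$
Indeed, $(c,c']$ contains no inversion. As we add its scores in increasing order, each has conditional mean enrichment at most the running mean.

### B.1 Imitating a Strategy

Let $\pi$ be a strategy for one catalog of tokens. A strategy $\pi'$ for another catalog **imitates** $\pi$ if it runs $\pi$ internally on the true contexts, as follows.

If $\pi$ requests nothing, or a token that cannot be accepted in the current context, then $\pi'$ recommends nothing and reports no acceptance. For any other request $i$ in context $z$, it uses its history to choose one of two responses.

- **Serve:** Take an available token $i'$ with $u_{i'}=u_i$ and with $c_{i'}\ge c_i$ in the same band. Recommend it with probability $F_z(c_i)/F_z(c_{i'})$. Report an acceptance exactly when the user accepts $i'$.
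- **Skip:** Recommend nothing. Report an acceptance with probability $F_z(c_i)$.

After a reported acceptance, a fresh coin decides whether $i$ expires in the internal run. Let $\Lambda$ be the total enrichment of the acceptances reported in skipped rounds.

**Lemma 1.** *The internal run is distributed as a true run of $\pi$. It is independent of any random variable $\xi$ that is independent of the contexts, the outside options, and the coins used by $\pi$ and in the responses and internal expiries above. Moreover,*
$$V(\pi')\ge V(\pi)-\mathbb E\Lambda.$$

*Proof.* Condition on $\xi$, all contexts, and everything up to the choice of response. Under either response, an acceptance is reported with probability $F_z(c_i)$. So the conditional law of the internal run given $\xi$ is that of a true run. This proves the first two claims.

By (1) and (5), a served round has expected enrichment
$$m_z+u_iF_z(c_i)-F_z(c_i)\frac{H_z(c_{i'})}{F_z(c_{i'})}\ \ge\ e_z(i).$$
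By (4), a skipped round has expected enrichment $m_z\ge e_z(i)-u_iF_z(c_i)$. The term $u_iF_z(c_i)$ is that round's expected contribution to $\Lambda$. Summing over rounds completes the proof. ∎

Skipping all items with $u_i\le0$ gives $\Lambda\le0$, so discarding them costs nothing. Rounding keeps at least a $1-1/r$ fraction of each remaining item's enrichment and changes no choices. By (4),
$$\mathrm{OPT}(\bar{\mathcal C})\ge(1-1/r)\,\mathrm{OPT}.\tag{6}$$
Undoing the rounding can only increase the value of a strategy. If no items remain, never recommending is optimal, so assume that some remain.

### B.2 Compression

**Lemma 2.** $\mathrm{OPT}(\hat{\mathcal C})\ge(1-2/r)\,\mathrm{OPT}(\bar{\mathcal C})$.

*Proof.* We imitate an optimal strategy $\pi$ for $\bar{\mathcal C}$.

In each class with a nonempty $B_1$, choose a uniformly random set $Q$ of $r^3$ of the $r^4$ head items. Since $|B_1|\le r^3$, each item of $B_1$ can be given its own partner in $Q$. Respond to requests as follows.

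- Skip requests for items of $Q$.
- Serve every other head item by itself, and each item of $B_1$ by its partner.
- For $k\ge1$, serve an item of $B_{k+1}$ by any available token of $\hat B_k$. Skip if none remains.

The pool $\hat B_k$ exists whenever $B_{k+1}$ is nonempty, and the sorting gives the required order of scores. A head item used for serving is consumed exactly when the item it represents is consumed internally, so it is available when needed.

Draw the geometric lifetimes of the tokens of $\hat{\mathcal C}$ in advance. By Lemma 1, the internal run is independent of these lifetimes and of the sets $Q$. In particular, head items lose at most a $1/r$ fraction of their contribution to $U(\pi)$.

Let $N$ count the acceptances reported for $B_{k+1}$, so that $N\le q:=r^2s_{k+1}$. Let $S$ be the total lifetime of $\hat B_k$. It has mean $r^2s_k\le q$ and variance at most $r^2s_k^2$. The number of these acceptances reported in skipped rounds is
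$$(N-S)^+\le N\,\frac{(q-S)^+}{q}.$$
Furthermore,
$$\mathbb E(q-S)^+\le(q-\mathbb ES)+\sqrt{\operatorname{Var}S}\le rs_k+rs_k\le 2q/r.$$
Since $N$ and $S$ are independent, $\mathbb E(N-S)^+\le(2/r)\,\mathbb EN$.

Multiplying by the class enrichments and summing gives $\mathbb E\Lambda\le(2/r)U(\pi)$. Lemma 1 and (4) finish the proof. ∎

**Lemma 3.** *For any strategy $\hat\pi$ for $\hat{\mathcal C}$, step 3 of Algorithm 1 has value at least $(1-1/r)V(\hat\pi)$ on $\bar{\mathcal C}$.*

*Proof.* Step 3 imitates $\hat\pi$, and it skips only when a block is used up. Fix a pool $\hat B_k$, and write $s=s_k$ and $q=r^2s=|B_k|$. Let $N_t$ and $Y_t$ count the internal acceptances and expiries in this pool through round $t$. Exactly $(N_T-q)^+$ of these acceptances are reported in skipped rounds.

Put $X_t=N_t-sY_t$. Each acceptance changes $X_t$ by a fresh variable of mean $0$ and variance $s-1$. Hence $X_t$ and $X_t^2-(s-1)N_t$ are martingales for the internal run.

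Let $\sigma$ be the first round with $N_t=q$, or $T$ if there is none. The event $\mathcal E=\{N_T\ge q\}$ is determined by time $\sigma$, and $\mathbb P[\mathcal E]\le\mathbb EN_T/q$. Since $Y_T\le r^2$, we have $N_T-q\le X_T$. Optional stopping and the Cauchy–Schwarz inequality give
$$\mathbb E(N_T-q)^+\le\mathbb E[\mathbf 1_{\mathcal E}X_T]=\mathbb E[\mathbf 1_{\mathcal E}X_\sigma]\le\sqrt{\frac{\mathbb EN_T}{q}\cdot s\,\mathbb EN_T}=\frac{\mathbb EN_T}{r}.$$
Thus $\mathbb E\Lambda\le U(\hat\pi)/r$. Apply Lemma 1 and (4). ∎

### B.3 The Cutoff

**Lemma 4.** *Some windowed strategy has value at least $(1-1/r)\,\mathrm{OPT}(\hat{\mathcal C})$.*

*Proof.* Imitate an optimal strategy $\pi$ for $\hat{\mathcal C}$ on the same catalog. Skip tokens below the current cutoff. Serve every other token by itself, using its real expiry coin as the internal one. The cutoff only rises, so a token at or above it has never been skipped, and it is available whenever $\pi$ requests it.

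An acceptance of a token with enrichment $u$ causes expected mass $u$ to expire. So $U(\pi)=\mathbb EM$, where $M$ is the total mass that expires internally. Likewise, $\mathbb E\Lambda$ is the expected mass that expires internally in skipped rounds.

Let $\ell$ be the final cutoff. All skipped tokens lie below it. If the cutoff never moved, there are no such tokens. Otherwise (2) held at cutoff $\ell-1$. Every real expiry is also an internal one, so $M\ge W2^{\ell-1}$. Each level has at most $r^2P$ tokens, so the total mass below level $\ell$ is at most
$$\sum_{k<\ell}r^2P\,2^{k+1}=r^2P\,2^{\ell+1}=\frac{W2^{\ell-1}}{r}\le\frac Mr.$$
Each token expires at most once. Taking expectations gives $\mathbb E\Lambda\le U(\pi)/r$, and Lemma 1 and (4) apply. ∎

**Lemma 5.** *We have $P=O\big(J(r^5+r^2\log\min\{n,\rho\})\big)$. For each cutoff there are at most $\exp(O(P\log^2r))$ states.*

*Proof.* An interval $[2^\ell,2^{\ell+1})$ contains at most $r$ powers of $1+1/r$. Each power gives at most $J$ classes, so level $\ell$ contains at most $Jr^5$ head items.

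A block pool on level $\ell$ has $1\le s_k\le n$, so its enrichment lies in $[2^\ell/n,2^{\ell+1})$. This leaves $O(Jr\log(2n))$ possible classes. There are also only $O(Jr\log(2\rho))$ classes in total. Since $s_{k+1}\ge(1+\frac1{2r})s_k$, each class has at most $2r$ block pools on one level. This proves the bound on $P$.

Fix a cutoff $\ell$, and write $k_p=\mathrm{level}(p)-\ell\ge0$ for the tracked pools. Every state violates (2), so $\sum_px_p2^{k_p}<W$. The number of nonnegative integer vectors with this property is at most
$$\sum_{x\ge0}\exp\Big(\frac{W-\sum_px_p2^{k_p}}{r^3}\Big)\le\exp(4P)\prod_{k\ge0}\big(1-\exp(-2^k/r^3)\big)^{-P}.$$
Put $y=2^k/r^3$. For the $O(\log r)$ indices with $y\le1$, we have $-\ln(1-\exp(-y))\le\ln(2/y)\le\ln(2r^3)$. For the other indices this quantity is at most $2\exp(-y)$, and these terms sum to $O(1)$. The logarithm of the bound is therefore $O(P\log^2r)$. ∎

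### B.4 Completing the Proof

Tokens in a pool are identical and memoryless. Windowed strategies therefore face a finite-horizon Markov decision process on pairs (context, state). Its actions are $\emptyset$ and the nonempty pools at or above the cutoff. Backward induction finds its optimal value $\hat V$ and a strategy $\hat\pi$ that attains it.

Set $\widetilde V=(1-1/r)\hat V$, and let $\pi$ be the strategy of Algorithm 1. By (6) and Lemmas 2–4,
$$V(\pi)\ge\widetilde V\ge(1-1/r)^3(1-2/r)\,\mathrm{OPT}\ge(1-\varepsilon)\,\mathrm{OPT}.$$
Adding $bT$ back to all three values gives the stated guarantee.

The cutoff stays between the lowest level and one above the highest, so it takes $O(\log(2n\rho))=L^{O(1)}$ values. The states can be listed by forward search from the initial state, and Lemma 5 bounds their number. All rewards and transition probabilities have a common denominator of $(rL)^{O(1)}$ bits. The recursion has depth $T\le L$, so all computed values have $(rL)^{O(1)}$ bits. This gives the stated running time. ∎

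**Proof of the Corollary.** Discard the items with $u_i-b<\varepsilon/2$. By Lemma 1, skipping them costs at most $\varepsilon T/2$. The remaining instance has $\rho\le2/\varepsilon$ and $\mathrm{OPT}-bT\le T$. Apply Theorem 2 with $\varepsilon/2$. ∎

## C Proof of Theorem 3

### C.1 An Auxiliary Problem

An instance of MAX-SSAT is a CNF formula $\varphi$ with at most three literals per clause. Its variables are set in order, alternately by a player and uniformly at random. Let $\mathrm{val}(\varphi)$ be the largest expected number of satisfied clauses. We use the following result.

**Fact** ([17, Lemma 3.1 of the arXiv version]). *There are constants $k\in\mathbb N$ and $\alpha\in(0,1)$ such that approximating $\mathrm{val}(\varphi)$ within a factor $\alpha$ is PSPACE-hard. This holds even when no random variable is negated and each variable occurs in at most $k$ clauses.*

Delete unused variables, since we will not need the alternation. If $h$ variables and $d$ nonempty clauses remain, put $T=h+d\le4d$. Random play gives $\mathrm{val}(\varphi)\ge d/2\ge T/8$. So for some rational constant $\delta\in(0,1)$, it is PSPACE-hard to estimate $\mathrm{val}(\varphi)/k$ within $\delta T$.

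The next construction adapts the one in [17]. Create an item for each of the two literals of a player variable, one item for each random variable, and $T$ *blank* items. Number the items $1,\dots,n$, where $n\le3T$. There is one round for each variable, in order, followed by one round for each clause. Define rewards $\gamma_{it}$ and probabilities $\bar p_t$ as follows, with all other rewards zero.

| Round | Rewarded items | $\gamma_{it}$ | $\bar p_t$ |
|---|---|---|---|
| Player variable | its two literals | $1$ | $1$ |
| Random variable | its item | $1$ | $1/2$ |
| Clause | its literals | $1/k$ | $0$ |

Then $\sum_i\gamma_{it}\le3$ for every round and $\sum_t\gamma_{it}\le2$ for every item.

For a table of probabilities $p=(p_{it})$, consider the following problem. In round $t$ we may offer one remaining item $i$. This earns $\gamma_{it}$ and removes $i$ with probability $p_{it}$. Let $\Phi(p)$ be the optimal expected reward.

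**Lemma 6.** *If $|p_{it}-\bar p_t|\le\tau$ for all $i$ and $t$, then $|\Phi(p)-h-\mathrm{val}(\varphi)/k|\le2\tau T$.*

*Proof.* Let $\Phi_t(S)$ be the optimal value from round $t$ with remaining set $S$. It is the larger of $\Phi_{t+1}(S)$ and
$$\max_{i\in S}\big\{\gamma_{it}+(1-p_{it})\Phi_{t+1}(S)+p_{it}\Phi_{t+1}(S\setminus\{i\})\big\}.$$
An extra item can be ignored, and a missing item can be simulated while forgoing its rewards. Therefore
$$0\le\Phi_t(S)-\Phi_t(S\setminus\{i\})\le\sum_{t'\ge t}\gamma_{it'}\le2.\tag{7}$$
By the recursion and (7), changing every probability by at most $\tau$ adds at most $2\tau$ per round to the largest difference between the value functions. It remains to treat $p_{it}=\bar p_t$.

By (7), offers with zero reward are never needed. In a variable's round, offering one of its items earns $1$ and costs at most $k\cdot\frac1k=1$ later. So some optimal policy makes such an offer in every variable round, earning $h$ in total.

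Declare a literal true if its item survives these rounds. Such policies correspond exactly to strategies of the MAX-SSAT player. A clause round removes nothing, and it can earn $1/k$ exactly when the clause is satisfied. Thus $\Phi(\bar p)=h+\mathrm{val}(\varphi)/k$. ∎

### C.2 The Embeddings

In both embeddings $c_i=i$, and we identify each round with its only context.

**Part 1.** Put $\eta=\delta/(4n)$, $\zeta=1+\eta(n+1)\le2$ and $\tilde p_t=\max\{\bar p_t,\eta\}$. Let all outside options have enrichment $0$, so that $J=1$ and $b=0$. Set
$$u_i=\frac1{1+\eta i},\qquad F_t(i)=\frac{(1+\eta i)(\tilde p_t+\eta^2\gamma_{it}/2)}{\zeta}.$$
Then $\rho\le2$. Since $(1+\eta i)\eta^2/2\le\eta\tilde p_t$,
$$\frac{(1+\eta i)\,\tilde p_t}{\zeta}\le F_t(i)\le\frac{(1+\eta(i+1))\,\tilde p_t}{\zeta}.$$
So $F_t$ is nondecreasing and at most $1$, and outside options with scores $1,\dots,n+1$ realize it. The same bounds give $|F_t(i)-\bar p_t|\le\eta n=\delta/4$.

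Here $e_t(i)=(\tilde p_t+\eta^2\gamma_{it}/2)/\zeta$ and $e_t(\emptyset)=0$. A blank item is always available and can replace an empty recommendation. Hence
$$\mathrm{OPT}=\frac1\zeta\Big(\sum_t\tilde p_t+\frac{\eta^2}{2}\Phi(F)\Big).$$
Take $\varepsilon=\delta\eta^2/8$, so that $1/\varepsilon=O(n^2)$. Since $\mathrm{OPT}\le T$, a $(1-\varepsilon)$-approximation determines $\Phi(F)$ within $\delta T/2$. By Lemma 6, it determines $\mathrm{val}(\varphi)/k$ within $\delta T$.

**Part 2.** Put $\beta=\delta/24$, and let $u_i=1/2$ for all $i$. In round $t$, include two outside options for each $i$, both with probability $\beta\gamma_{it}$:

- one with score $i$ and enrichment $0$;
- one with score $i+\frac12$ and enrichment $1$.

These use total probability at most $6\beta$. Give a fraction $\bar p_t$ of the remainder to an option of score $0$, and the rest to an option of score $n+1$. Both have enrichment $1/2$.

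Then $m_t=1/2$ and $|F_t(i)-\bar p_t|\le6\beta=\delta/4$. By (1),
$$e_t(i)-m_t=\sum_{o:\,c(o)\le i}\mathbb P_t[o]\,\big(\tfrac12-u(o)\big)=\frac{\beta\gamma_{it}}{2},$$
because the two options belonging to each index below $i$ cancel. Therefore $\mathrm{OPT}=T/2+\beta\,\Phi(F)/2$.

With $\varepsilon_0=\beta\delta/4$, an estimate of $\mathrm{OPT}$ within $\varepsilon_0T$ determines $\Phi(F)$ within $\delta T/2$. Lemma 6 again determines $\mathrm{val}(\varphi)/k$ within $\delta T$.

**Part 3.** Gap-ETH [10, 14] concerns 3CNF formulas with $h$ variables and $O(h)$ clauses. It asserts that no $2^{o(h)}$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates some fixed positive fraction of the clauses. By the linear-size reduction of [18], we may assume that each variable occurs in at most a constant number $k$ of clauses.

Treat all variables as player variables. For a small enough constant $\delta$, estimating $\mathrm{val}(\varphi)/k$ within $\delta T$ distinguishes the two cases. The construction of part 2 has $J\le K\le2n+2=O(h)$ and $L=h^{O(1)}$. With $\varepsilon_1=\beta\delta/4$, an algorithm running in time $2^{o(J)}L^{O(1)}$ would therefore contradict Gap-ETH. ∎
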